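# THE LIMIT OF BLOCK-ITERATIVE COMPONENT AVERAGING FOR LINEAR INEQUALITIES: A SHARP THRESHOLD FOR COMPUTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor and Elfving proved that block-iterative component averaging (BICAV) converges on consistent systems of linear equations or inequalities. For equations, the limit reached from the origin is the solution of minimal norm. We determine when the limit can be identified for inequalities. Assume rational data, $T$ cyclically visited blocks, and a constant rational relaxation parameter $\lambda\in(0,2)$. The limit is always rational and can be approximated to any accuracy. We prove that it can be computed exactly, for all consistent systems, if and only if $T\le2$ and $\lambda\le1$. In every other case there is a fixed matrix for which it is undecidable, given the right-hand side, whether the limit is the solution of minimal norm, and no computable function bounds the denominators of the limit. The same threshold holds for block simplified SART. Undecidability also holds for block-Cimmino methods with at least three blocks and for unrelaxed cyclic projections onto half-spaces.

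**Key words.** block-iterative algorithms, component averaging, linear feasibility problem, minimal norm solution, undecidability

**AMS subject classifications.** 90C25, 65F10, 03D35

## 1. Introduction.

Component averaging (CAV) and its block-iterative version BICAV were introduced by Censor, Gordon, and Gordon [7, 8] for sparse linear equations. Censor and Elfving [6] established their convergence for relaxation parameters in $(0,2)$ and extended them to inequalities. Their two theorems on BICAV differ in one respect. For consistent equations, the iterates started at the origin tend to the solution of minimal Euclidean norm [6, Theorem 7.1]. For consistent inequalities, they tend to an unspecified solution [6, Theorem 7.2].

This paper determines how far the second statement can be strengthened. With one or two blocks and no overrelaxation, a finite procedure finds the limit exactly. With three blocks, however small the relaxation parameter, no such procedure exists. Nor does one exist for the fully simultaneous CAV method once the parameter exceeds one. The negative results concern the exact limit, and the matrices that we construct are large and contain repeated and redundant rows.

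Undecidability is known for general piecewise affine and saturated linear iterations; see Koiran, Cosnard, and Garzon [11], Siegelmann and Sontag [15], and Blondel et al. [4]. Those constructions may use arbitrary matrices, whereas a BICAV step is a nonexpansive gradient step for a convex function. For gradient-type dynamics, the closest results known to us simulate computations with bounded memory. They are due to Šíma and Orponen [16] for symmetric Hopfield networks and to Chatziafratis, Roughgarden, and Wang [9] for online gradient descent. Here one fixed matrix carries out a computation with unbounded memory while the iterates converge. Work on variational descriptions of limits is discussed at the end of section 3.

## 2. BICAV for linear inequalities: Motivation and review.

Let $A$ be an $m\times n$ matrix with nonzero rows $a^i$, and let $L:=\{x\in\mathbb R^n\mid Ax\le b\}$. The row indices are covered by blocks $B_1,\dots,B_T$, which are visited in the order $t(k)=k \bmod T+1$. We write $s_+=\max\{s,0\}$, componentwise for vectors, and $\|\cdot\|$ for the Euclidean norm. With positive diagonal weights $\mu_i^t$ and constant relaxation, the scheme of [6] is as follows.

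**ALGORITHM 2.1** (diagonally weighted block-iterations).

**Initialization:** $x^0\in\mathbb R^n$.

**Iterative Step:**
$$x^{k+1}=x^k-\lambda\sum_{i\in B_{t(k)}}\mu_i^{t(k)}\big(\langle a^i,x^k\rangle-b_i\big)_+\,a^i. \tag{2.1}$$

We always assume that the spectral radii satisfy
$$\rho\Big(\sum_{i\in B_t}\mu_i^t\,a^i(a^i)^{\mathsf T}\Big)\le1,\qquad t=1,\dots,T. \tag{2.2}$$
BICAV is the choice
$$\mu_i^t=\Big(\sum_{j=1}^n s_j^t\,(a_j^i)^2\Big)^{-1}, \tag{2.3}$$
where $s_j^t$ counts the nonzero entries of column $j$ in block $t$. These weights satisfy (2.2) by a result of Lent; see [6, Lemma 7.1 and Corollary 7.1]. CAV is the case $T=1$.

**THEOREM 2.1** (see [6, Theorem 4.1 and Proposition 5.2]). *Let $L\ne\emptyset$ and $0<\lambda<2$. Then the iterates of Algorithm 2.1 converge to some $x^*\in L$, and $\|x^k-x\|$ is nonincreasing for every $x\in L$.*

The next observation suggests that an exact description of $x^*$ should be within reach.

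**PROPOSITION 2.2.** *Suppose, in addition, that $A$, $b$, $x^0$, $\lambda$, and the weights are rational. Then $x^*$ is rational, and it can be approximated algorithmically to any prescribed accuracy.*

*Proof.* Let $I$ be the set of indices that contribute a nonzero term to (2.1) infinitely often. Choose $k_0$ so that no other index contributes for $k\ge k_0$. Then $\langle a^i,x^*\rangle=b_i$ for $i\in I$, and $x^*-x^{k_0}\in\operatorname{span}\{a^i\mid i\in I\}$. Hence $x^*$ is the orthogonal projection of the rational point $x^{k_0}$ onto the rational affine subspace
$$\{x\mid\langle a^i,x\rangle=b_i,\ i\in I\}. \tag{2.4}$$
For the second assertion, apply the monotonicity in Theorem 2.1 to the point of $L$ nearest to $x^k$. This gives $\|x^k-x^*\|\le2d(x^k,L)$. The distance on the right tends to zero and can be computed by enumerating the faces of $L$. ∎

This argument gives no way of finding $I$ or $k_0$. Whether they can be found turns out to depend on $T$ and $\lambda$.

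## 3. The threshold.

A set $W\subseteq\mathbb N$ is *recursively enumerable* if it is the set of inputs on which some program halts. The following theorem is proved in sections 4 and 5.

**THEOREM 3.1.** *Let $T\ge1$, let $\lambda\in(0,2)$ be rational, and assume that $T\ge3$ or $\lambda>1$. For every recursively enumerable set $W$ there are a rational matrix $A$, partitioned into $T$ blocks, and rational vectors $b',b''$ with the following properties. For every $e\in\mathbb N$ the system*
$$Ax\le b'+2^{-e}b'' \tag{3.1}$$
*is consistent, and its solution of minimal norm has last component zero. If $e\notin W$, then BICAV started at the origin converges to this solution. If $e\in W$, then the last component of its limit is positive.*

The complementary result is proved in section 6.

**THEOREM 3.2.** *Let $T\le2$ and $0<\lambda\le1$. There is an algorithm which, given rational $A$, $b$, $x^0$, $\lambda$ with $L\neq\emptyset$, and rational weights satisfying (2.2), returns the exact limit of Algorithm 2.1.*

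Theorem 3.1 also excludes the usual variational descriptions of the limit. Call a function *definable* if its graph is given by a first-order formula over $\mathbb R$ involving real constants, addition, multiplication, order, and $\exp$. Weighted $p$-norms, entropies, and the associated Bregman distances are definable.

**COROLLARY 3.3.** *Let $T$ and $\lambda$ be as in Theorem 3.1, and start BICAV at the origin.*

(i) *For some fixed partitioned matrix it is undecidable, given a rational $b$ with $L\ne\emptyset$, whether the limit is the solution of minimal norm. For this matrix the limit cannot be computed exactly from $b$, and no computable function of $b$ bounds its denominators.*

(ii) *For some fixed partitioned matrix there is no definable function $\Psi(x,b)$ such that the limit is the unique minimizer of $\Psi(\cdot,b)$ over $L$ whenever $L\neq\emptyset$.*

*Proof.* For (i), take $W$ undecidable. The exact limit would decide membership in $W$. So would a computable bound on its denominators, combined with the approximations of Proposition 2.2.

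For (ii), let $W$ be the set of even numbers and suppose that $\Psi$ exists. Consider the real numbers $s$ for which the minimizer belonging to $b'+sb''$ exists and has positive last component. They form a definable set, which by Wilkie's theorem [17] is a finite union of points and intervals. Such a set cannot contain $2^{-e}$ exactly when $e$ is even. ∎

Baillon, Combettes, and Cominetti [1] showed that the limit cycles of projections onto three or more convex sets have no universal variational characterization. That result concerns sets without a common point. Dauber et al. [10] ruled out strongly convex, distribution-independent implicit regularizers for stochastic gradient descent. In (ii) the system is consistent, and $\Psi$ may be nonconvex and tailored to the matrix.

## 4. A second-order recursion that simulates a machine.

Fix a recursively enumerable set $W$, and put $\operatorname{sat}(s):=s_+-(s-1)_+$. An *instruction* acting on a vector $y$ of real registers is an assignment
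$$y_j\leftarrow y_j\pm\operatorname{sat}(\ell(y)), \tag{4.1}$$
where $\ell$ is a rational affine function that does not involve $y_j$. The first lemma combines a standard type of encoding (cf. [11, 15]) with Bennett's method of reversible computation [3].

**LEMMA 4.1.** *There are a finite list of instructions and rational vectors $y',y''$ such that the following holds when the list is repeated indefinitely, starting from $y'+2^{-e}y''$. All registers remain in $[0,1]$. The first register is always $0$ if $e\notin W$, and it takes the value $1$ if $e\in W$.*

*Proof.* Some counter machine, started with $e$ in its first counter and zero in the others, reaches its halting state exactly when $e\in W$ [13]. Describe it by rules $j=1,\dots,J$, one for each combination of a state and a zero/nonzero pattern of the counters. A rule prescribes the next state and changes each counter by $0$ or $\pm1$, never decreasing a zero counter. The rules for the halting state change nothing.

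Encode a configuration by a vector $c$ with three parts:

- the unit vector of the state, with the halting state listed first;
- the number $2^{-r}$ for each counter value $r$;
- a history variable $H\in[0,1]$, initially $0$.

Let rule $j$ replace $H$ by $(H+2j)/(2J+1)$. The rule also translates the state vector and multiplies each counter entry by $1/2$, $1$, or $2$. It therefore acts on $c$ as an invertible rational affine map $\Gamma_j$.

By a *circuit* we mean a finite sequence of gates, each applying sat to a rational affine function of the inputs and earlier gates. The gate $\operatorname{sat}(2\cdot2^{-r}-1)$ tests whether $r=0$, and a conjunction of bits takes one more gate. Thus a circuit computes the indicator $\chi_j$ that rule $j$ applies. Let the integer $M$ bound all components of all maps $\Gamma_j^{\pm1}$ on the unit cube. The next configuration is then computed by the circuit
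$$G(c)_i=\operatorname{sat}\Big(\sum_j\operatorname{sat}\big(\Gamma_j(c)_i-M(1-\chi_j)\big)\Big).$$
After a step, the indicator that rule $j$ was the one used equals
$$\operatorname{sat}\big((2J+1)H-2j+1\big)-\operatorname{sat}\big((2J+1)H-2j-1\big).$$
Using these indicators and the maps $\Gamma_j^{-1}$, we obtain a circuit $G^-$ with $G^-(G(c))=c$ for every encoded configuration.

Instructions can add the outputs of a circuit to registers other than its inputs, or subtract them. To do so, add each gate value to its own scratch register, initially zero, transfer the outputs, and clear the scratch registers in reverse order. With a second group of registers $\hat c$, initially zero, the required list performs
$$\hat c\leftarrow\hat c+G(c),\qquad c\leftarrow c-G^-(\hat c),\qquad c\leftarrow c+\hat c,\qquad \hat c\leftarrow\hat c-c.$$
It takes $(c,0)$ to $(G(c),0)$. Each register of $c$ holds at all times its old value, zero, or its new value, and all other registers also stay in $[0,1]$. ∎

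When $\lambda$ is small, every step of (2.1) is close to the identity. We must therefore slow the computation down by an arbitrary factor, without introducing errors and without increasing the dimension.

**PROPOSITION 4.2.** *There are a dimension $d$ and rational matrices $C,U$ with the following property. For every integer $N\ge1$ and $h=1/N$ there are starting vectors $q^{-1},q^0\in[0,1]^d$, rational affine functions of $2^{-e}$, for which the solution of*
$$q^{k+1}-2q^k+q^{k-1}=h^2\,U(Cq^k)_+,\qquad k\ge0, \tag{4.2}$$
*remains in $[0,1]^d$. Moreover, $q_1^k=0$ for all $k\ge0$ if $e\notin W$, and $q_1^k=1$ for some $k\ge0$ if $e\in W$.*

*Proof.* The vector $q$ consists of the registers of Lemma 4.1, a constant coordinate $1$, and a clock. We describe a trajectory and verify that it satisfies a recursion (4.2) whose coefficients do not depend on $N$ or $e$. This suffices, since the starting vectors determine the solution.

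Write $\Delta^2$ for the centered second difference. The kernel $K_l:=h(1-|l|h)_+$, $l\in\mathbb Z$, is even and nonnegative and has sum one. For every sequence $\varphi$,
$$\Delta^2(K*\varphi)_k=h^2(\varphi_{k+N}-2\varphi_k+\varphi_{k-N}). \tag{4.3}$$
For a function $\alpha$ on $\mathbb R$, put $\tilde\alpha_k:=\sum_lK_l\,\alpha((k-l)h)$. If $\alpha$ is affine on $[kh-1,kh+1]$, then $\tilde\alpha_k=\alpha(kh)$.

*The clock.* Let the list have $I\ge2$ instructions. Denote by $\mathcal P$ the space of continuous $8I$-periodic functions that are affine between consecutive integers. It has a basis of periodic hat functions $\Lambda_i$, $i\in\mathbb Z/8I\mathbb Z$, where $\Lambda_i$ equals $1$ at $i$ and $0$ at the other integers modulo $8I$. The clock coordinates at step $k$ are the numbers $(\tilde\Lambda_i)_k\in[0,1]$. For each $\alpha\in\mathcal P$, the signal $\tilde\alpha=\sum_i\alpha(i)\tilde\Lambda_i$ is thus a linear function of the clock, with coefficients independent of $N$. By (4.3),
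$$\Delta^2(\tilde\Lambda_i)_k=h^2(\Lambda_{i-1}-2\Lambda_i+\Lambda_{i+1})(kh). \tag{4.4}$$

Choose $\alpha\in\mathcal P$, rational at the integers, with $\alpha(t)=t$ on $[-5,5]$. Let $\beta=\sum_{|i|\le2}\Lambda_i$. We claim that
$$\Lambda_0(kh)=(\tilde\beta_k-|\tilde\alpha_k|)_+=(\tilde\alpha_k+\tilde\beta_k)_+-2(\tilde\alpha_k)_++(\tilde\alpha_k-\tilde\beta_k)_+. \tag{4.5}$$
For the first equality, reduce $t=kh$ to the period centered at zero. If $|t|\le1$, then $\tilde\beta_k=1$ and $\tilde\alpha_k=t$. If $1\le|t|\le4$, then $|\tilde\alpha_k|=|t|\ge\tilde\beta_k$. Otherwise $\tilde\beta_k=0$. The second equality holds because $\tilde\beta_k\ge0$. Substituting (4.5) and its translates into (4.4) gives clock equations of the form (4.2).

*The registers.* Instruction $i\in\{0,\dots,I-1\}$ is executed during the time slot $[8i,8i+8]$ of each period. For $r=0,1,2$, let $\alpha^r\in\mathcal P$ rise from $0$ to $1$ on $[8i+1+r,\,8i+2+r]$, return to $0$ on $[8i+6,\,8i+7]$, and be constant on the remaining intervals. If the instruction is (4.1), include in the equation for $h^{-2}\Delta^2y_j$ the term
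$$\mp\Big[(\ell(y)-\tilde\alpha^0)_+-2(\ell(y)-\tilde\alpha^1)_++(\ell(y)-\tilde\alpha^2)_+\Big]. \tag{4.6}$$
Because $q$ has a constant coordinate, this term has the form required in (4.2). Outside the time interval $(8i,8i+5)$, taken modulo $8I$, the three signals coincide. There (4.6) vanishes for every $y$.

Now shift time so that the slot under consideration begins at $k=0$. Let all registers other than $y_j$ stay constant during the slot, so that $\ell=\ell(y)$ is constant. Put
$$\Theta_k:=\sum_lK_l\operatorname{sat}((k-l)h-1),\qquad \varphi_k:=\ell_+-(\ell-\Theta_k)_+.$$
Then $0\le\varphi_k\le\operatorname{sat}(\ell)$, with $\varphi_k=0$ for $k\le0$ and $\varphi_k=\operatorname{sat}(\ell)$ for $k\ge3N$. For $0\le k\le5N$ we have $\tilde\alpha^r_k=\Theta_{k-rN}$. Hence (4.6) equals $\pm(\varphi_k-2\varphi_{k-N}+\varphi_{k-2N})$ throughout the slot, both expressions being zero for $k\ge5N$. By (4.3), the sequence
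$$y_j^k=y_j^0\pm(K*\varphi)_{k-N}$$
satisfies the register equation. It equals $y_j^0$ for $k\le0$ and $y_j^0\pm\operatorname{sat}(\ell)$ for $k\ge5N$, and it always lies between these two values.

Each slot therefore executes its instruction exactly and leaves the registers at rest. Lemma 4.1 gives the remaining assertions. ∎

## 5. Proof of the undecidability theorem.

We first realize (4.2) by gradient steps, and then realize the gradient steps with the weights (2.3).

**DEFINITION 5.1.** *A* hinge form *on $\mathbb R^\nu$ is a function together with a representation*
$$g(\xi)=\tfrac12\sum_i c_i\langle a^i,\xi\rangle_+^2,$$
*where the finitely many $c_i\neq0$ and $a^i\neq0$ are rational. It is* positive *if all $c_i>0$. Its* mass *is $\sum_i|c_i|\,\|a^i\|^2$. Its* load *on coordinate $j$ is the same sum restricted to those $i$ with $a_j^i\ne0$.*

The gradient of a hinge form is continuous and positively homogeneous. The identities $s^2=s_+^2+(-s)_+^2$ and $2st=(s+t)^2-s^2-t^2$ show that every rational quadratic form is a hinge form. In fixed dimension, its mass is at most a constant times the norm of its matrix.

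**LEMMA 5.2.** *If the hinge form $g$ has mass less than the rational number $\kappa$, then $\frac\kappa2\|\xi\|^2-g(\xi)$ is a positive hinge form of mass at most $(2\nu+1)\kappa$ that vanishes only at the origin.*

*Proof.* Terms of $g$ with $c_i<0$ already have the right sign. For the others, use Lagrange's identity in the form
$$\|a\|^2\|\xi\|^2-\langle a,\xi\rangle_+^2=\langle-a,\xi\rangle_+^2+\sum_{j<l}(a_j\xi_l-a_l\xi_j)^2. \tag{5.1}$$
Half of the right-hand side is a positive hinge form of mass $(2\nu-1)\|a\|^2$. What remains is $\frac{\kappa'}2\|\xi\|^2$ with $\kappa'=\kappa-\sum_{c_i>0}c_i\|a^i\|^2>0$, and this has mass $2\nu\kappa'$. ∎

**DEFINITION 5.3.** *Positive hinge forms $f_1,\dots,f_T$* simulate $W$ *if there is a starting point $\xi^0$, a rational affine function of $2^{-e}$, such that for every $e$ the iteration $\xi^{k+1}=\xi^k-\nabla f_{t(k)}(\xi^k)$ has these properties:*

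(a) $\xi^k\to0$;

(b) *$\xi_1^{kT}=0$ for all $k$ if $e\notin W$, and $\xi_1^{kT}>0$ for some $k$ if $e\in W$;*

(c) *the origin is the point of the cone $\{f_1=\dots=f_T=0\}$ nearest to $\xi^0$.*

Appending zero forms increases $T$ and preserves these properties. The next proposition handles overrelaxation.

**PROPOSITION 5.4.** *For every $\eta>0$, the set $W$ is simulated by a single form $\frac c2\|\xi_+\|^2+f'(\xi)$, where $0<c<1$ and $f'$ is a positive hinge form of mass less than $\eta$. The dimension is independent of $\eta$.*

*Proof.* Take $N=1$ in Proposition 4.2, and put $v^k=(q^k,q^{k-1})\ge0$. Define a matrix $E$ by $E(q,\bar q)=(q,\bar q,Cq)$. By (4.2), $v^{k+1}$ is a rational linear function of $w^k:=(Ev^k)_+$. Since $v^{k+1}\ge0$, we may write
$$w^k=(Ev^k)_+,\qquad v^{k+1}=(Fw^k)_+ \tag{5.2}$$
with a rational matrix $F$. For $\xi=(v,w)$, define
$$2g(v,w)=\|(Ev)_+\|^2-\|(Ev-w)_+\|^2+\|(Fw)_+\|^2-\|(Fw-v)_+\|^2.$$
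Differentiation gives, for $v\ge0$ and $w\ge0$,
$$\nabla g(v,0)=\big(0,(Ev)_+\big),\qquad \nabla g(0,w)=\big((Fw)_+,0\big).$$
Choose $\kappa$ as in Lemma 5.2. For a small rational $\delta>0$, set
$$f(\xi)=\frac{1-\delta\kappa}2\|\xi_+\|^2+\delta\Big(\frac\kappa2\|\xi\|^2-g(\xi)\Big).$$
This has the asserted form, and $\xi-\nabla f(\xi)=\delta\nabla g(\xi)$ whenever $\xi\ge0$. Starting at $(v^0,0)$, we obtain
$$\xi^{2k}=\delta^{2k}(v^k,0),\qquad \xi^{2k+1}=\delta^{2k+1}(0,w^k),$$
which gives (a) and (b). Property (c) holds because $\xi^0\ge0$, while $f(\xi)=0$ forces $\xi\le0$. ∎

With three forms, all the masses can be small. The linear fact behind this is that a product of three positive definite matrices, unlike a product of two, need not have real spectrum; see Ballantine [2]. We need an exact piecewise linear factorization.

**PROPOSITION 5.5.** *For every $\eta>0$, the set $W$ is simulated by three positive hinge forms, each of mass less than $\eta$. The dimension is independent of $\eta$.*

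*Proof.* Let $\tau$ be the reciprocal of a large integer, and use Proposition 4.2 with $h=\tau^2$. Put $p^k=(q^k-q^{k-1})/h$ and $v^k=(q^k,p^k)$. One step of (4.2) takes $v=(q,p)$ to $v'=(q',p')$, where
$$\sigma=(Cq)_+,\qquad p'=p+hU\sigma,\qquad q'=q+hp'.$$
With $w=(p',\sigma)$ and $V=\operatorname{diag}(I,U)$, this gives $v'-v=\tau^2Vw$. Introduce an auxiliary variable $u=(u',u'')$ of the same shape as $w$, and let $\xi=(v,u)$. We construct hinge forms $g_1,g_2,g_3$ of mass $O(\tau)$ such that the maps $I+\nabla g_t$ act successively as
$$(v,0)\ \longmapsto\ \big(v,\ \tau(w-V^{\mathsf T}v')\big)\ \longmapsto\ (v',\tau w)\ \longmapsto\ (v',0). \tag{5.3}$$

*First map.* The vector $w-V^{\mathsf T}v'$ is linear in $(q,p,\sigma)$, with coefficients polynomial in $h$. It can therefore be written as $\sum_jn^j\langle a^j,v\rangle_+$, with a fixed finite list of vectors $a^j$ and with rational vectors $n^j$ that stay bounded as $\tau\to0$. Take
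$$g_1(v,u)=\frac\tau2\sum_j\Big[\big(\langle a^j,v\rangle+\langle n^j,u\rangle\big)_+^2-\langle a^j,v\rangle_+^2\Big].$$
Then $\nabla g_1(v,0)=(0,\tau(w-V^{\mathsf T}v'))$.

*Second map.* The rational symmetric matrix
$$Z=\begin{pmatrix}I&-\tau V\\-\tau V^{\mathsf T}&I\end{pmatrix}$$
sends the third point in (5.3) to the second. For small $\tau$ it is invertible and $Z^{-1}-I=O(\tau)$. Take $g_2(\xi)=\frac12\langle\xi,(Z^{-1}-I)\xi\rangle$.

*Third map.* Consider the linear forms $\ell_j(q,p):=(C(q-hp))_j$. They satisfy $\ell_j(v')_+=\sigma_j$. Take
$$g_3(q,p,u',u'')=\frac{\tau^2}2\|p\|^2-\tau\langle p,u'\rangle+\frac\tau2\sum_j\Big[(\ell_j)_+^2-\frac{(\ell_j+u_j'')_+^2}{1+\tau}\Big].$$
At the point $(v',\tau w)$ we have $u'=\tau p'$ and $(\ell_j+u''_j)_+=(1+\tau)\sigma_j$. The derivatives of $g_3$ with respect to $q$ and $p$ therefore vanish there. Those with respect to $u'$ and $u''$ equal $-\tau p'$ and $-\tau\sigma$. This proves (5.3).

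Choose a rational $\kappa=O(\tau)$ exceeding the three masses, and set
$$\theta=\frac1{1+\kappa},\qquad f_t(\xi)=\theta\Big(\frac\kappa2\|\xi\|^2-g_t(\xi)\Big).$$
By Lemma 5.2, the $f_t$ are positive hinge forms of mass $O(\tau)$. They vanish only at the origin, so (c) holds. Furthermore, $I-\nabla f_t=\theta(I+\nabla g_t)$. Starting at $(v^0,0)$, homogeneity and (5.3) give $\xi^{3k}=\theta^{3k}(v^k,0)$. For fixed $\tau$ the sequence $v^k$ is bounded, and (a) and (b) follow. ∎

*Proof of Theorem 3.1.* If $\lambda>1$, use Proposition 5.4 with $\eta<\lambda-1$. Otherwise $T\ge3$, and we use Proposition 5.5 with $\eta<\lambda$. After appending zero forms, we have $T$ positive hinge forms that simulate $W$ and whose loads are all less than $\lambda$.

Add one coordinate $z$, write $x=(\xi,z)$, and add to $f_1$ the term
$$\frac\varepsilon2(\xi_1-z)_+^2. \tag{5.4}$$
Here $\varepsilon>0$ is rational and so small that all loads remain less than $\lambda$. Start at $x^0=(\xi^0,0)$, and choose a rational $R$ with $R>\|x^0\|$ for all $e$.

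We now build block $t$ from $f_t=\frac12\sum_ic_i\langle a^i,x\rangle_+^2$. Let $s$ be a positive integer for which all the numbers
$$m_i=s\,c_i\|a^i\|^2/\lambda \tag{5.5}$$
are integers. Put $m_i$ copies of the inequality $\langle a^i,x\rangle\le0$ into the block. By the bound on the loads, each column has fewer than $s$ nonzero entries. For each $j$, add copies of $x_j\le R$ until column $j$ has exactly $s$.

The origin is feasible, so Theorem 2.1 gives $\|x^k\|\le\|x^0\|<R$. The added inequalities are thus never violated. The weight (2.3) of each copy of $a^i$ is $1/(s\|a^i\|^2)$. By (5.5), the BICAV step for block $t$ is therefore exactly $x\mapsto x-\nabla f_t(x)$ along the iteration.

By (c), the feasible point nearest to $x^0$ is the origin. If $e\notin W$, the term (5.4) never contributes, and $x^k=(\xi^k,0)\to0$. If $e\in W$, the iterates equal $(\xi^k,0)$ until the first sweep that begins with $\xi_1>0$. In that sweep $z$ becomes positive. No step can decrease $z$, so its limit is positive.

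Finally, translate the variables so that $x^0$ becomes the origin. This leaves $A$ and the coordinate $z$ unchanged, and it produces a right-hand side of the form (3.1). ∎

## 6. The case of two blocks without overrelaxation.

A single block may be regarded as two equal blocks, so we take $T=2$. The proof of the next proposition combines a monotone ratio, as in the nonlinear power method of Boyd [5], with an error bound argument in the manner of Luo and Tseng [12].

**PROPOSITION 6.1.** *Let $T=2$, $0<\lambda\le1$, and $L\ne\emptyset$, with arbitrary real data satisfying (2.2). Then the set of inequalities violated at $x^k$ is eventually constant along the even indices, and also along the odd indices.*

*Proof.* Let $\mathcal S_t$ be the finite family of maps
$$Su=u-\lambda\sum_{i\in B_t}\mu_i^t\,\phi_i(\langle a^i,u\rangle)\,a^i,$$
where each $\phi_i(s)$ is one of $0$, $s$, and $s_+$. For every $u$ we have $Su=Pu$ for some $P$ in the finite set
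$$\mathcal M_t=\Big\{I-\lambda\sum_{i\in J}\mu_i^ta^i(a^i)^{\mathsf T}\ \Big|\ J\subseteq B_t\Big\}.$$
By (2.2) and $\lambda\le1$, these symmetric matrices have their spectra in $[0,1]$.

The map $S$ is the gradient of the continuously differentiable function $g(u)=\frac12\langle u,Su\rangle$. Along any line traversed at unit speed, $g$ is piecewise quadratic with second derivative in $[0,1]$. Hence $g$ is convex with a $1$-Lipschitz gradient, and $g(u)-g(v)-\langle Sv,u-v\rangle\ge\frac12\|Su-Sv\|^2$ by [14, Theorem 2.1.5]. Equivalently,
$$\langle u,Su\rangle-2\langle u,Sv\rangle+\langle v,Sv\rangle\ge\|Su-Sv\|^2. \tag{6.1}$$
Applying (6.1) to all positive multiples of $u$ gives
$$\langle u,Sv\rangle\le\langle u,Su\rangle^{1/2}\langle v,Sv\rangle^{1/2}. \tag{6.2}$$

Inequalities that are strict at $x^*$ are eventually satisfied. Therefore $u^k=x^k-x^*$ obeys, for all large $k$,
$$u^{k+1}=S_{t(k)}u^k\qquad\text{with fixed }S_1\in\mathcal S_1,\ S_2\in\mathcal S_2. \tag{6.3}$$
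We analyze an arbitrary sequence of type (6.3) that is not eventually zero. All indices below are taken large enough for (6.3) to hold.

*The rate.* Put $c_k=\langle u^k,u^{k+1}\rangle$. The spectral bounds give $c_{k+1}\le\|u^{k+1}\|^2\le c_k$, so $c_k>0$. Inequality (6.2), applied to $u^{k+2}$ and $u^k$, gives $c_{k+1}^2\le c_kc_{k+2}$. This uses $t(k+2)=t(k)$, and it is here that the number of blocks matters. The ratios $c_{k+1}/c_k$ thus increase to a number $\theta\in(0,1]$, and
$$\theta=\lim_{k\to\infty}\|u^k\|^{2/k}. \tag{6.4}$$

*The leading term.* Put
$$v^k=\theta^{-k/2}u^k,\qquad \gamma_k=\theta^{-k}c_k,\qquad d_k=\gamma_k-\gamma_{k+1}\ge0.$$
With $S=S_{t(k)}$ we have $Sv^k=\theta^{1/2}v^{k+1}$, $\langle v^k,Sv^k\rangle=\gamma_k$, and $\langle v^{k+2},Sv^k\rangle=\gamma_{k+1}$. Hence (6.1) yields
$$d_k-d_{k+1}\ge\theta\|v^{k+3}-v^{k+1}\|^2. \tag{6.5}$$

Choose $P\in\mathcal M_{t(k)}$ and $Q\in\mathcal M_{t(k+1)}$ with $Sv^k=Pv^k$ and $v^{k+2}=\theta^{-1}QPv^k$. The symmetric matrix $Y=P-\theta^{-1}PQP$ satisfies
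$$d_k=\langle v^k,Yv^k\rangle,\qquad Yv^k=P(v^k-v^{k+2}).$$
Every symmetric matrix obeys $|\langle v,Yv\rangle|\le\|Y^\dagger\|\,\|Yv\|^2$, where $Y^\dagger$ is its pseudoinverse. Only finitely many matrices $Y$ occur. Thus, for some constant $C_0$,
$$d_k\le C_0\|v^k-v^{k+2}\|^2. \tag{6.6}$$

Together, (6.5) and (6.6) give $d_{k+1}\le(C_0/\theta)(d_k-d_{k+1})$, so $d_k$ decays geometrically. By (6.5), the even and the odd subsequence of $v^k$ each converge geometrically. Denote by $\bar v^k$ the limit belonging to the parity of $k$. These two limits are nonzero, since (6.4) gives $\|v^k\|^{1/k}\to1$. They satisfy $S_{t(k)}\bar v^k=\theta^{1/2}\bar v^{k+1}$. Consequently $\theta$ belongs to the finite set $\Sigma$ of eigenvalues of the products $QP$ with $P\in\mathcal M_1$ and $Q\in\mathcal M_2$.

*The remainder.* Let $\hat u^k=u^k-\theta^{k/2}\bar v^k$. Consider an index $i\in B_{t(k)}$ with $\phi_i(s)=s_+$. For large $k$, the difference
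$$\langle a^i,u^k\rangle_+-\theta^{k/2}\langle a^i,\bar v^k\rangle_+$$
equals $\langle a^i,\hat u^k\rangle$, $0$, or $\langle a^i,\hat u^k\rangle_+$, according as $\langle a^i,\bar v^k\rangle$ is positive, negative, or zero. Hence $\hat u^k$ is again of type (6.3). By the geometric convergence just proved, it is either eventually zero or has a rate (6.4) strictly smaller than $\theta$.

Since $\Sigma$ is finite, this subtraction can be repeated only finitely often. For large $k$ of a given parity, $x^k-x^*$ is therefore a finite sum $\sum_l\theta_l^{k/2}w^l$ with distinct positive $\theta_l$ and fixed vectors $w^l$. Each residual $\langle a^i,x^k\rangle-b_i$ is then eventually positive, eventually negative, or eventually zero along that parity. ∎

*Proof of Theorem 3.2.* For $j=0,1,2,\dots$, compute $x^{2j}$ and $x^{2j+1}$ exactly. Record the sets $J_1\subseteq B_1$ and $J_2\subseteq B_2$ violated at these two points, respectively. Freezing these sets turns the two block steps into rational affine maps. Test whether the frozen iteration, started at $x^{2j}$, reproduces $J_1$ and $J_2$ in every sweep.

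This test is effective. The linear part of a frozen sweep is a product of two positive semidefinite matrices, so its eigenvalues are real and nonnegative. After $l>n$ sweeps, each residual therefore has the form $\sum_r\pi_r(l)\theta_r^{\,l}$. The $\theta_r$ are distinct positive algebraic numbers, the $\pi_r$ are polynomials with real algebraic coefficients, and all of them can be computed from the Jordan form. Unless the sum vanishes identically, its dominant term gives a computable index beyond which the sign is constant. The earlier indices are checked directly.

By Proposition 6.1, the test succeeds for some $j$. From then on the frozen and the true iteration agree. As in Proposition 2.2, $x^*$ is the projection of $x^{2j}$ onto (2.4) with $I=J_1\cup J_2$, and this projection is computed by rational linear algebra. ∎

## 7. Applications.

The weights (2.3) entered only in the last part of section 5. We now treat the other methods considered in [6, section 7]. As before, the data are rational, the control is cyclic, and $\lambda\in(0,2)$ is constant and rational.

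*Example 7.1.* Block simplified SART (BSSART) [6, equation (7.20)] uses $\mu_i^t=1/\|a^i\|_1$ and multiplies the correction in (2.1) by the diagonal matrix $D$ of reciprocal column $1$-norms of $A$. For $T=1$ it is the simultaneous algebraic reconstruction technique (SART).

**THEOREM 7.1.** *Theorem 3.1 and Corollary 3.3 hold with BSSART in place of BICAV. If $T\le2$ and $\lambda\le1$, the limit of BSSART on a consistent rational system can be computed exactly.*

*Proof.* In the proof of Theorem 3.1, represent each term of $f_t$ by the single row $(c_i\|a^i\|_1/\lambda)\,a^i$. Its contribution to the $1$-norm of a column is at most $\sqrt n\,c_i\|a^i\|^2/\lambda$. The terms $\frac c2\|\xi_+\|^2$ of Proposition 5.4 contribute at most $c/\lambda$ to each column. The dimension does not depend on $\eta$, so all column norms are less than one when $\eta$ and $\varepsilon$ are small. Raise them to exactly one by placing positive multiples of the inequalities $x_j\le R$ in every block. Then $D=I$, the steps are again $x\mapsto x-\nabla f_t(x)$, and the rest of the proof is unchanged.

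For the last assertion, the substitution $y=D^{-1/2}x$ turns BSSART into Algorithm 2.1 with (2.2); see [6, equations (7.16)–(7.18)]. Proposition 6.1 therefore applies, and the frozen sweeps still have real nonnegative spectra. Run the test of section 6 in the original rational variables, and take the final projection in the norm induced by $D^{-1}$. ∎

*Example 7.2.* The block-Cimmino method with equal weights has $\mu_i^t=1/(|B_t|\,\|a^i\|^2)$. These weights satisfy (2.2), so Theorem 3.2 applies. For $T\ge3$, the conclusion of Theorem 3.1 holds for every $\lambda$. Indeed, Proposition 5.5 allows each form to have mass less than $\lambda$. The multiplicities (5.5) then sum to less than $s$, and we pad each block to exactly $s$ rows.

Proposition 5.4 cannot be used with these weights, because its form has large mass although its loads are close to one. Our one-block result thus relies on the larger steps that sparsity-dependent scaling permits. We make no claim about Cimmino weights when $T\le2$ and $\lambda>1$.

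*Example 7.3.* With one row per block and $\lambda=1$, BICAV is the method of cyclic orthogonal projections onto half-spaces. The conclusion of Theorem 3.1 holds here too, with the number of blocks determined by $W$.

By Lagrange's identity, we can append rational rows to the matrices in (5.2) to obtain $\hat E$ and $\hat F$ with $\hat E^{\mathsf T}\hat E=\gamma I$ and $\hat F^{\mathsf T}\hat F=\gamma'I$, where $\gamma,\gamma'>0$. Use variables $\xi=(v,\hat v,w,\hat w)$, in which $\hat w$ and $\hat v$ correspond to the appended rows. Project successively onto
$$\{\hat v=0,\ (w,\hat w)=\hat Ev\},\qquad \{w\ge0,\ v=0,\ \hat v=0,\ \hat w=0\},$$
$$\{\hat w=0,\ (v,\hat v)=\hat Fw\},\qquad \{v\ge0,\ \hat v=0,\ w=0,\ \hat w=0\}.$$
These four projections take $(v^k,0,0,0)$ to $(1+\gamma)^{-1}(1+\gamma')^{-1}(v^{k+1},0,0,0)$, and the four sets meet only at the origin.

Each of the projections is a finite product of projections onto rational half-spaces. For the two subspaces, use an orthogonal rational basis of the normal space, with both signs. For the two cones, use coordinate half-spaces. Finally, add the coordinate $z$ and begin each sweep with the half-space $\xi_1\le z$. The last two paragraphs of the proof of Theorem 3.1 now apply without change.
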